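# HOW SIMPLE CAN THE EASY TASK BE? STATISTICAL-QUERY BOUNDS FOR FINITE-STATE SUPERVISION OF PARITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The parity of $n/2$ hidden bits can be learned by gradient descent once some training examples are labeled with the sum of those bits. That sum is computed by a counter with $n/2+1$ states. We ask how far this number can be reduced when auxiliary labels are final states of finite automata that read the hidden bits in order. For statistical-query learners and worst-case supports, we prove that $\Theta(\log n)$ states are necessary and sufficient for polynomial cost. The answer is $\Theta((n/\log n)^{1/3})$ for reversible automata and $\Theta((n/\log n)^{1/2})$ for commutative ones. The lower bounds allow any number of auxiliary tasks in any proportions, while the upper bounds mix the start states of one automaton. We also give trade-offs with the number of intermediate labels. The proofs show that a strongly connected automaton can help for only two reasons: its state distribution mixes slowly, or its trajectories merge slowly.

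## 1 INTRODUCTION

Anonymous (n.d.) proposed that an easy task in the training mixture can stand in for chain-of-thought supervision. Their theorem concerns two tasks on the same hidden bits. The Parity task alone is exponentially hard for statistical queries. When examples of the Sum task are added, SGD on a shallow network learns both in polynomial time.

In this example, the easy task has a far larger state space than the hard one. Parity needs two states, whereas the Sum needs $n/2+1$. It is natural to hope for a simpler helper, such as a register modulo ten like the one in that paper's code experiments. One might also hope that a large collection of simple helpers would succeed where each one fails.

We show that both hopes fail for statistical-query learners, and we determine the order of the number of states needed. The difficulty is that auxiliary labels really do leak information. An automaton may reveal the last bit it read, and an adaptive learner may use this to find the previous bit, and so on. Distinct supports therefore need not give nearly orthogonal labels, as the usual argument for parities requires. Indeed, this peeling sometimes recovers the whole support from an automaton whose mixing time is a single step.

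### 1.1 Contributions

All results concern uniform inputs and automata with position-independent transitions. Cost means statistical-query cost on the worst-case support.

1. We define the *memory time* $T$ of an automaton. Any mixture of $q$-state tasks with memory time at most $T$, labeled at $m$ common positions, has cost $\Omega(q^{-2})\exp(\Omega(n/(mT)))$. The learner may see all $m$ labels together, so this covers chains of thought made of these states.
2. We prove a converse for every strongly connected automaton, using its final state and a stationary mixture of start states. The exponent $n/T$ is correct up to a factor $O(q^3)$ and an additive $O(q+\log n)$.
3. We find the optimal exponent, up to constants and an additive $O(\log n)$, for commutative and for reversible helpers. For arbitrary helpers with final labels only, the number of states needed for polynomial cost lies between $(1/3-o(1))\log_2 n$ and $\lceil\log_2 n\rceil$.

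### 1.2 Related Work

**Learning Parities with Intermediate Supervision.** Wies et al. (2023), Malach (2023), Kim & Suzuki (2025) and Tsilivis et al. (2026) learn parities from explicit intermediate values. Malach also studies how many such values a given predictor class needs. Wang et al. (2025) prove a lower bound for a composition task and overcome it with easier examples. These works, like Anonymous (n.d.), analyze particular forms of supervision. We know of no earlier lower bound that ranges over all finite-state helpers.

**Statistical Queries and Gradient Methods.** Hardness of Parity alone is due to Kearns (1998). We use the correlation method of Blum et al. (1994), in a variance form similar to that of Shalev-Shwartz et al. (2017). The closest work in technique is Giapitzakis et al. (2025), who relate the hardness of learning unknown permutation automata to a random walk on pairs. Here the automata are known and need not be invertible. Our extension to noisy SGD follows Abbe & Sandon (2020). Some restriction on the learner is necessary, since Gaussian elimination learns parities and high-precision SGD can emulate it (Abbe et al., 2021).

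**Synchronizing Automata and Markov Chains.** Lemma 2 is a form of the weight argument of Friedman (1990) for road coloring. We also use a dimension argument in the style of Kari (2003) and a version of the evolving sets of Morris & Peres (2005). Gusev (2014) showed that synchronization under random inputs can take exponential time. We prove the versions of these tools that we need.

## 2 THEORY

We first describe the tasks and the learners, and then state the results. Proofs are in Appendix A.

### 2.1 Data Distributions

Let $n$ be even and $k=n/2$. The input $x$ is uniform on $\{\pm1\}^n$. The unknown *support* is $S=\{s_1<\dots<s_k\}$, and the target is $\chi_S(x)=\prod_{i\in S}x_i$.

**Tasks.** An *automaton* is a finite set of states with two maps $u\mapsto ua$, one for each letter $a\in\{\pm1\}$. Words act from left to right. The automaton is *commutative* if the maps commute, and *reversible* if both are permutations. A *task* is an automaton with a start state $Y_0$. Its states on input $x$ are
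$$Y_j=Y_{j-1}\,x_{s_j},\qquad j=1,\dots,k.$$
Parity is a two-state task. The Sum is equivalent to counting the letters $+1$ modulo $k+1$.

**Mixtures.** A *mixture* consists of finitely many tasks, including Parity, their sampling probabilities, and a set $C\subseteq\{1,\dots,k\}$ of $m$ *checkpoints* with $k\in C$. An example contains the index of a sampled task, the input $x$, and the labels $(Y_c)_{c\in C}$. The mixture is known to the learner. It may depend on $n$, but not on $S$. The Sum/Parity mixture has $m=1$.

An automaton is *strongly connected* if every state is reachable from every other. It then has a unique stationary distribution $\pi$ under random letters. Its *stationary mixture* draws Parity with probability $1/2$, and otherwise runs the automaton from a start state drawn from $\pi$. The task index reveals that start state.

### 2.2 Learners and Training

A predictor $g$ *succeeds* if $\frac12\mathbb E(g(x)-\chi_S(x))^2\le\frac14$. The zero predictor has loss $\frac12$.

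A *statistical-query learner* adaptively chooses $K\ge1$ functions from examples to $[-1,1]$. An oracle returns each expectation to within a tolerance $\tau\le1$. The learner's cost is $K/\tau^2$. The *cost of a mixture* is the infimum of this quantity over learners that succeed with probability at least $2/3$ for every support and every valid oracle.

*Noisy SGD* trains any model with $d$ parameters, under any loss, from an initialization independent of $S$. Each step averages $B$ fresh per-example gradients, clipped coordinatewise to $[-1,1]$. It adds $\mathcal N(0,\sigma^2I)$ noise to the average before updating.

### 2.3 Results

Random letters turn an automaton into a Markov chain. Call a closed communicating class $V$ of this chain a *component*. It splits into *cyclic classes*, which the chain visits in a fixed order. The *rank* of a word $w$ on $V$ is $|Vw|$. The word has *minimal rank* if no word has smaller rank on $V$.

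The **memory time** of the automaton is the least $t\ge1$ such that a uniformly random word $w$ of length $t$ satisfies three conditions:

- **Entering.** For every state $u$, the state $uw$ lies in a component with probability at least $1/2$.
- **Mixing.** For $u,u'$ in the same cyclic class, the laws of $uw$ and $u'w$ are within total variation distance $1/2$.
- **Merging.** On each component, $w$ has minimal rank with probability at least $1/2$.

Each condition persists as $t$ grows. Parity has memory time $1$.

**Theorem 1.** *Suppose a mixture has $m$ checkpoints, and each of its tasks has at most $q$ states and memory time at most $T$. Then its cost is at least*
$$\frac{(8/5)^r}{8q^2},\qquad\text{where } r=\left\lfloor\frac{n}{8mT}\right\rfloor .$$

Neither the number of tasks nor their proportions appear in the bound. The proof places the unknown part of the support before a long known *buffer*, whose word is very likely to have minimal rank. The next lemma explains why this stops peeling. Write $M_w$ for the zero-one transition matrix of $w$, and treat $\pi$ as a row vector.

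**Lemma 2.** *In a strongly connected automaton, $w$ has minimal rank if and only if $\pi M_vM_w=\pi M_w$ for every word $v$.*

So once the state is stationary, the letters read before the buffer cannot bias the state after it. We show that correlations between two supports then shrink at every block where the supports differ.

For strongly connected automata, slow mixing and slow merging can each be exploited.

**Theorem 3.** *Let a strongly connected automaton have $q\ge2$ states and memory time $T$. The cost of its stationary mixture with $m=1$ satisfies*
$$\frac{(8/5)^{\lfloor n/(8T)\rfloor}}{8q^2}\ \le\ \mathrm{cost}\ \le\ n\exp\!\left(O\!\left(q+\frac{q^3n}{T}\right)\right).$$

In particular, when $q$ is polylogarithmic in $n$, this cost is quasi-polynomial exactly when $T\ge n/\mathrm{polylog}(n)$. We next optimize over the helpers.

**Theorem 4.** *Let $4\le q\le n$ and $1\le m\le n/2$. Consider mixtures with $m$ checkpoints whose automata have at most $q$ states and belong to one of the classes below. The infimum of their costs lies between $n^{-O(1)}e^{\Omega(E_-)}$ and $n^{O(1)}e^{O(E_+)}$, with absolute implied constants.*

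| Automata | $E_-$ | $E_+$ | States needed for polynomial cost, $m=1$ |
|---|---|---|---|
| Commutative | $n/(mq^2)$ | $n/(mq^2)$ | $\Theta((n/\log n)^{1/2})$ |
| Reversible | $n/(mq^3)$ | $n/(mq^3)$ | $\Theta((n/\log n)^{1/3})$ |
| Arbitrary | $n/(mq^2 8^q)$ | $n/(m2^q)$ | $\Theta(\log n)$ |

For fixed $q\ge4$, it follows that $\Theta(n/\log n)$ checkpoints are necessary and sufficient for polynomial cost. The lower bound also extends to gradient training and, for fixed $q$, to random supports.

**Corollary 5.** *(a) Under the assumptions of Theorem 1, every noisy SGD method with $t$ steps has a support on which its success probability is at most*
$$2^{1-r}+\frac{1}{2\sigma}\sqrt{td\left(4q^2(5/8)^r+1/B\right)}.$$
*(b) Fix $q$ and let $m=1$. For a uniformly random support and a suitable valid oracle, every statistical-query learner succeeds with probability at most $(K/\tau^2)e^{-\Omega_q(n)}$.*

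## 3 EXAMPLES

The upper bounds come from two learners. One finds the support from left to right using slow mixing. The other finds it from right to left using slow merging.

For a strongly connected automaton, put
$$P=\tfrac12(M_{+1}+M_{-1}),\qquad D=\tfrac12(M_{+1}-M_{-1}).$$
Let $N$ be the least common denominator of the entries of $\pi$. Let $\varepsilon_t$ be the probability that a random word of length $t$ does not have minimal rank.

**Lemma 6.** *Consider the stationary mixture of a strongly connected automaton with $q$ states and memory time $T$. Suppose consecutive elements of $C\cup\{0\}$ differ by at most $h$. Then $n$ queries recover $S$, at either of these tolerances:*

*(a) $|\lambda|^h/(12NT)$, for any eigenvalue $\lambda$ of $P$ with $0<|\lambda|<1$;*

*(b) $\varepsilon_h/(2^{q+5}N^2)$, provided $\varepsilon_h>0$.*

The following three automata are strongly connected and have states $0,\dots,q-1$, with $q\ge4$.

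### 3.1 Modular Sums

Let $+1$ increment the state modulo $q$, and let $-1$ fix it. This automaton is commutative. The function $u\mapsto e^{2\pi iu/q}$ has an eigenvalue of modulus $\cos(\pi/q)$, so $\ln(1/|\lambda|)=O(q^{-2})$.

These counters also separate multi-task data from multi-label data. For large $n$, take all moduli from $2$ to $\lceil\log_2n\rceil$, with $m=1$. By Theorem 4, every mixture of them has cost $\exp(\Omega(n/\log^2n))$. However, the least common multiple of the moduli is at least $n$ (Nair, 1982). If all the residues label the same example, they determine the Sum, and its correlations with the $x_i$ reveal $S$ at polynomial cost.

### 3.2 A Clock with One Delay

Let both letters increment the state modulo $q$, except that $-1$ sends $q-2$ to $0$ and fixes $q-1$. This automaton is reversible.

Put $\ell=q-2$ and $f(u)=\lambda^{\min(u,\ell)}$. Then $Pf=\lambda f$ whenever
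$$\lambda^\ell(2\lambda-1)=1.$$
To find a root, write $\lambda=\varrho e^{i\theta}$ with $0\le\theta\le2\pi/\ell$. We have
$$|2\lambda-1|^2=(2\varrho-1)^2+4\varrho(1-\cos\theta).$$
Hence $\varrho^\ell|2\lambda-1|$ increases strictly on $[1/2,1]$, from below $1$ to at least $1$. It equals $1$ at a unique radius $\varrho(\theta)$. This radius is continuous in $\theta$, and is below $1$ for $\theta>0$.

Along this curve, $\ell\theta+\arg(2\lambda-1)$ moves continuously from $0$ to at least $2\pi$. Where it equals $2\pi$, we obtain a root with $|\lambda|<1$ and $\varrho^{-\ell}\le\sqrt{1+2\theta^2}$. Therefore
$$\ln(1/|\lambda|)\le 4\pi^2/(q-2)^3.$$

### 3.3 Parity with Overflow

Let $+1$ send $u$ to $\min(u+1,q-1)$. Let $-1$ send $q-1$ to $0$ and every other state to $q-1$. Starting from $0$ or $q-1$, the indicator of state $q-1$ tracks the parity until the first run of $q-1$ letters $+1$. Such a run sends all states to $q-1$.

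Every state moves to $q-1$ with probability at least $1/2$, so the mixing condition holds after one step. Merging is much slower. The minimal rank is $1$, and a word without such a run keeps $0$ and $q-1$ apart. Decreasing events are positively correlated (Harris, 1960), so
$$\varepsilon_h\ge(1-2^{1-q})^h.$$
With $q=\lceil\log_2n\rceil$, Lemma 6(b) gives polynomial cost from final labels alone, since $N\le q2^{q-1}$ by Lemma 9. Thus Theorem 1 would be false without the merging condition.

## 4 DISCUSSION

Sharing the relevant bits with the target does not by itself make a task useful. For polynomial cost with polynomially many states, some helper must have memory time $\Omega(n/(m\log n))$. The Sum has this property, and so does a much smaller automaton. Adding more helpers with short memory cannot compensate for its absence.

Position-independent transitions are essential to the lower bound. Without that restriction, three states compute an OR of ANDs over blocks of $\lceil\log_2n\rceil$ relevant bits. This function has correlation $\Omega(1/n)$ with each relevant bit.

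Our upper bounds are statistical-query algorithms, and we do not claim that standard network training finds them. We also leave open the leading constant in the $\Theta(\log n)$ threshold.

## REFERENCES

E. Abbe, P. Kamath, E. Malach, C. Sandon, and N. Srebro. On the power of differentiable learning versus PAC and SQ learning. *NeurIPS*, 2021.

E. Abbe and C. Sandon. Poly-time universality and limitations of deep learning. arXiv:2001.02992, 2020.

Anonymous. Implicit intermediate supervision for learning complex functions. Manuscript under review, n.d.

A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.

J. Friedman. On the road coloring problem. *Proceedings of the AMS*, 1990.

G. Giapitzakis, K. Fountoulakis, E. Nichani, and J. D. Lee. On the statistical query complexity of learning semiautomata: a random walk approach. Preprint, 2025.

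V. Gusev. Synchronizing automata with random inputs. *DLT*, 2014.

T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 1960.

J. Kari. Synchronizing finite automata on Eulerian digraphs. *Theoretical Computer Science*, 2003.

M. Kearns. Efficient noise-tolerant learning from statistical queries. *JACM*, 1998.

J. Kim and T. Suzuki. Transformers provably solve parity efficiently with chain of thought. *ICLR*, 2025.

E. Malach. Auto-regressive next-token predictors are universal learners. Preprint, 2023.

B. Morris and Y. Peres. Evolving sets, mixing and heat kernel bounds. *Probability Theory and Related Fields*, 2005.

M. Nair. On Chebyshev-type inequalities for primes. *American Mathematical Monthly*, 1982.

S. Shalev-Shwartz, O. Shamir, and S. Shammah. Failures of gradient-based deep learning. *ICML*, 2017.

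N. Tsilivis, N. Joshi, M. Medvedev, J. Kempe, and N. Srebro. Learning through internalization. arXiv:2606.20937, 2026.

Z. Wang, E. Nichani, A. Bietti, A. Damian, D. Hsu, J. D. Lee, and D. Wu. Learning compositional functions with transformers from easy-to-hard data. *COLT*, 2025.

N. Wies, Y. Levine, and A. Shashua. Sub-task decomposition enables learning in sequence to sequence tasks. *ICLR*, 2023.

## A PROOFS

A word containing a subword of minimal rank also has minimal rank. In particular, $\varepsilon_t$ is nonincreasing.

**Proof of Lemma 2.** Suppose the identity holds, and take $v$ of minimal rank. Since $\pi$ is positive, the supports of the two sides are $Vvw$ and $Vw$. Hence $w$ has minimal rank.

Conversely, let $w$ have minimal rank. Fix a state $y$ and put $F(v)=(\pi M_vM_w)(y)$. This function takes finitely many values. Stationarity gives $F(v)=\mathbb E_aF(av)$ for a random letter $a$. So if $v$ maximizes $F$, every word ending in $v$ does too.

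By minimality, $vw$ permutes $Vw$. Thus $w(vw)^j$ acts exactly as $w$ for some $j\ge1$. The word $w(vw)^{j-1}v$ is therefore a maximizer with the same value as the empty word. The same argument applies to a minimizer, so $F$ is constant. □

For the lower bound we use families of supports $\{S_z:z\in\{0,1\}^r\}$ of the following form. The supports agree outside $r$ disjoint intervals of length $4T$. In the $b$-th interval, $S_z$ consists of the left half if $z_b=0$ and the right half otherwise. Call the family a *shielded cube* if:

- at least $rT$ relevant bits precede the first interval;
- at least $rT$ relevant bits follow the last interval, the first $rT$ of which form the *buffer*;
- every checkpoint is reached either before the first interval or once the whole buffer has been read.

**Lemma 7.** *Under the assumptions of Theorem 1, let $\mu_z$ be the expectation of a fixed query under the support $S_z$ of a shielded cube. For uniform $z$,*
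$$\operatorname{Var}_z(\mu_z)\le\beta:=4q^2(5/8)^r.$$

*Proof.* Standard deviation is a seminorm, so it suffices to treat one task.

Let $u_0$ be the state just before the first interval, and let $w$ be the buffer word. They are independent, and both are determined by the coordinates outside the intervals. Call these outside coordinates *good* if $u_0$ lies in a component $V$ and $w$ has minimal rank on $V$. Applying the entering and merging conditions $r$ times each, they are good with probability at least $1-2^{1-r}$.

Let $O_z$ be the state after the buffer. All labels are determined by $O_z$ and the outside coordinates, through a rule independent of $z$. The query thus has the form $\psi(x,O_z)$ with $|\psi|\le1$.

Fix good outside coordinates, and let $\pi$ be the stationary distribution on $V$. Cut the letters read between $u_0$ and the buffer into pieces $1,\dots,e$, namely the chosen half-intervals and the fixed stretches between them. Their lengths do not depend on $z$. Let $V_b$ be the cyclic class reached after piece $b$, with $u_0\in V_0$. Let $\pi_b$ be $\pi$ conditioned on $V_b$, and put $\nu=\pi_eM_w$.

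A word maps distinct cyclic classes into distinct cyclic classes, and all classes have the same $\pi$-measure. Restricting Lemma 2 to one class therefore gives
$$\pi_bM_vM_w=\nu \tag{1}$$
for every word $v$ whose length is the total length of pieces $b+1,\dots,e$.

Define $F_z(x,y)=\mathbf 1[O_z=y]-\nu(y)$ for $y\in V$.

**Claim.** $|\mathbb E_xF_z(x,y)F_{z'}(x,y)|\le4^{-\operatorname{dist}(z,z')}$, where dist is Hamming distance.

Let $v$ and $v'$ be the words read in pieces $b+1,\dots,e$ under $z$ and $z'$. For $u,u'\in V_b$, set
$$H_b(u,u')=\mathbb E\Big[\big(\mathbf 1[uvw=y]-\nu(y)\big)\big(\mathbf 1[u'v'w=y]-\nu(y)\big)\Big].$$
By (1), $H_b$ has $\pi_b$-mean zero in each argument separately. Also $\|H_e\|_\infty\le1$. Each value of $H_{b-1}$ is an average of values of $H_b$, so $\|H_{b-1}\|_\infty\le\|H_b\|_\infty$.

Suppose the two supports use different halves in piece $b$. They then read independent uniform words of length $2T$. So $H_{b-1}$ arises by applying $P^{2T}$ to each argument of $H_b$.

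If $f$ has $\pi_b$-mean zero, then $P^{2T}f$ has $\pi_{b-1}$-mean zero. By the mixing condition, its oscillation (maximum minus minimum) is at most a quarter of that of $f$. Hence $\|P^{2T}f\|_\infty\le\frac12\|f\|_\infty$. Using this in both arguments gives $\|H_{b-1}\|_\infty\le\frac14\|H_b\|_\infty$. The claim follows on evaluating $H_0(u_0,u_0)$.

Now use the inner product $\langle F,F'\rangle=\mathbb E_x\sum_{y\in V}F(x,y)F'(x,y)$. By the claim, the Gram matrix of the $F_z$ has absolute row sums at most $q(5/4)^r$. This bounds its largest eigenvalue. Since $\langle\psi,\psi\rangle\le q$,
$$\mathbb E_z\langle\psi,F_z\rangle^2\le q^2(5/8)^r.$$
The conditional expectation of the query is $\langle\psi,F_z\rangle$ plus a term independent of $z$. Averaging over the outside coordinates, the standard deviation of $\mu_z$ is at most
$$q(5/8)^{r/2}+2^{1-r}\le2q(5/8)^{r/2},$$
where we used $q\ge2$. □

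**Proof of Theorem 1.** We may assume $r\ge1$. Choose consecutive $c<c'$ in $C\cup\{0\}$ with $c'-c\ge k/m\ge4rT$. Make the first $c+rT$ coordinates relevant, and place the $r$ intervals next. Then make the following $k-c-3rT$ coordinates relevant. This uses $k+2rT\le n$ coordinates and gives a shielded cube.

A fixed predictor $g$ succeeds on at most two supports. Indeed, success implies
$$2\,\mathbb E[g\chi_S]\ge\tfrac12+\|g\|_2^2\ge\sqrt2\,\|g\|_2 .$$
So $g\ne0$, and $\chi_S$ carries at least half of its Fourier weight.

Let the oracle answer with the average of $\mu_z$ over the cube whenever that answer is valid, and with the true expectation otherwise. Fix the learner's random choices, and consider the run in which every answer is this average. Its queries and output do not depend on $z$.

By Lemma 7 and Chebyshev's inequality, the actual run differs from this one for at most a fraction $K\beta/\tau^2$ of the cube. The average success probability is therefore at most
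$$K\beta/\tau^2+2^{1-r}\le5q^2(5/8)^r\,K/\tau^2. \tag{2}$$
Requiring this to be at least $2/3$ proves the theorem. □

The next estimate serves both to bound the memory time and to analyze the right-to-left learner.

**Lemma 8.** *In a strongly connected $q$-state automaton, a random word $w$ of length $t$ satisfies*
$$\mathbb E\|\pi DM_w\|_2^2\ge\frac{\varepsilon_t}{2^{q+2}N^2}.$$

*Proof.* Let $\alpha_t=\Pr[\pi DM_w\ne0]$, which is nonincreasing in $t$. For a letter $a$ and a word $v$,
$$\pi M_{av}M_w-\pi M_vM_w=a\,\pi DM_vM_w .$$
If $w$ does not have minimal rank, Lemma 2 therefore gives a word $v$ with $\pi DM_vM_w\ne0$.

The spaces $\operatorname{span}\{\pi DM_v:|v|\le j\}$ stay constant once two consecutive ones agree. They lie in $\mathbb R^q$, so we can take $|v|<q$. A union bound over $v$ gives
$$\varepsilon_t\le\sum_{j<q}2^j\alpha_{t+j}\le2^q\alpha_t .$$
Finally, the entries of $\pi DM_w$ are multiples of $1/(2N)$. □

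**Lemma 9.** *For an automaton with at most $q$ states, $q\ge2$, every component has $N\le q2^{q-1}$, and $T\le2q^28^q$. If the automaton is reversible, then $N\le q$ and $T\le2q^3$. If it is commutative, then $N\le q$ and $T\le2q^2$.*

*Proof.* By the Markov chain tree theorem, $\pi(u)$ is proportional to the number of spanning trees directed toward $u$ in the transition multigraph of the component. There are at most $2^{q-1}$ such trees, so $N\le q2^{q-1}$.

*Entering.* From each state, some word of length below $q$ enters a component. Hence length $q2^q$ suffices.

*Merging.* For a random letter $a$,
$$\mathbb E_a\|\pi M_{aw}\|_2^2=\|\pi M_w\|_2^2+\|\pi DM_w\|_2^2 .$$
Probability vectors have norm at most $1$. Telescoping over lengths and applying Lemma 8 gives $t\varepsilon_t\le2^{q+2}N^2$. Hence length $2^{q+3}N^2$ suffices.

*Mixing.* Fix a subset $U_0$ of a component. Given $U_t$, toss a fair coin. On heads, let $U_{t+1}$ contain the states of the component that at least one letter sends into $U_t$. On tails, let it contain those that both letters send into $U_t$. Then
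$$\mathbb E[\mathbf 1_{U_{t+1}}\mid U_t]=P\mathbf 1_{U_t}.$$
Call time $t$ a *split* if the two choices differ, that is, if $D\mathbf 1_{U_t}\ne0$. The martingale $\pi(U_t)$ lies in $[0,1]$ and moves by at least $1/(2N)$ at each split. Its variance is at most $1/4$, so the expected total number of splits is at most $N^2$.

Suppose none of the times $t,\dots,t+q-1$ is a split. Then $DP^j\mathbf 1_{U_t}=0$ for $j<q$, and hence for all $j$ by Cayley–Hamilton. Every $P^j\mathbf 1_{U_t}$ is then zero-one valued. Along multiples of the period, its value at $u$ converges to the conditional $\pi$-measure of $U_t$ in the cyclic class of $u$. So $U_t$ is a union of cyclic classes, and all later sets are too.

It follows that if $U_{2qN^2}$ is not such a union, at least $2N^2$ splits have occurred. This has probability at most $1/2$. For $u,u'$ in one cyclic class and $t=2qN^2$, we conclude that
$$|P^t(u,U_0)-P^t(u',U_0)|=\big|\mathbb E[\mathbf 1_{U_t}(u)-\mathbf 1_{U_t}(u')]\big|\le\tfrac12 .$$
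Hence length $2qN^2$ suffices. All three lengths are at most $2q^28^q$.

*Reversible automata.* Every state lies in a component, every word has minimal rank, and $\pi$ is uniform. So $N\le q$, and only the mixing bound is needed.

*Commutative automata.* For a component $V$ and a letter $a$, the set $Va$ is closed under both letters. So $Va=V$, and the letters permute $V$. Again $N\le q$ and merging is immediate.

Since $DP=PD$, one time without a split already gives $DP^j\mathbf 1_{U_t}=0$ for all $j$. The mixing bound improves to $2N^2$.

Finally, a word containing each letter at least $q$ times can be reordered to begin with a word that enters a component. By Chebyshev's inequality, a random word of length $4q\le2q^2$ has this property with probability at least $1/2$. □

In the remaining proofs, $\bar P$ denotes the action of $P$ on real functions modulo those constant on each cyclic class. We norm this space by the largest oscillation on a class. Then $\|\bar P^t\|$ is the largest total variation distance in the mixing condition at length $t$.

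On the functions constant on each class, the eigenvalues of $P$ are roots of unity. So every eigenvalue with $|\lambda|<1$ is an eigenvalue of $\bar P$. It satisfies $|\lambda|^T\le1/2$, and hence
$$1-|\lambda|^2\ge1/(2T). \tag{3}$$

**Proof of Lemma 6.** All queries below vanish on Parity examples. On the other examples, each $Y_j$ has law $\pi$. When searching for $s_j$, let $c$ be the first checkpoint with $c\ge j$, so that $c-j<h$.

(a) Let $Pf=\lambda f$ with $\|f\|_\infty=1$. Since $f(ua)=\lambda f(u)+a\,Df(u)$, stationarity and (3) give
$$\mathbb E_\pi|Df|^2=(1-|\lambda|^2)\,\mathbb E_\pi|f|^2\ge\frac1{2NT}.$$
Suppose $s_1,\dots,s_{j-1}$ are known, with $s_0=0$. Then $Y_{j-1}$ can be computed from the example. For $i=s_{j-1}+1,s_{j-1}+2,\dots$, query
$$\operatorname{Re}\Big[(|\lambda|/\lambda)^{c-j}\;x_i\;\overline{Df(Y_{j-1})}\;f(Y_c)\Big].$$
For $i<s_j$, the bit $x_i$ is irrelevant and the expectation is zero. For $i=s_j$, the expectation is
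$$\tfrac12|\lambda|^{c-j}\,\mathbb E_\pi|Df|^2\ge\frac{|\lambda|^h}{4NT}.$$
The stated tolerance distinguishes these cases.

(b) Suppose $s_{j+1},\dots,s_k$ are known, with $s_{k+1}=n+1$. Then the word $w=x_{s_{j+1}}\cdots x_{s_c}$ can be read from the example. For $i=s_{j+1}-1,s_{j+1}-2,\dots$, query
$$x_i\cdot(\pi DM_w)(Y_c).$$
The expectation is zero for $i>s_j$. For $i=s_j$, the law of $Y_c$ given $x_i$ and $w$ is $\pi M_w+x_i\pi DM_w$. The expectation is therefore $\frac12\mathbb E\|\pi DM_w\|_2^2$. By Lemma 8 this is at least $\varepsilon_h/(2^{q+3}N^2)$, and the tolerance again suffices.

Each learner tests each coordinate at most once. □

**Proof of Theorem 3.** The lower bound is Theorem 1. If $T\le q^2$, the upper bound follows by testing all supports on the Parity task, at cost $O(2^n)$. So assume $T>q^2$.

Call an ordered pair of distinct states *mergeable* if some word sends both to one state. Let $G$ be the substochastic transition matrix on mergeable pairs when both states read the same random letter. A word fails to have minimal rank exactly when its image contains a mergeable pair. A pair that stops being mergeable never becomes mergeable again. Therefore
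$$\|G^t\|_\infty\le\varepsilon_t\le q^2\|G^t\|_\infty . \tag{4}$$

Let $\rho<1$ be the larger of the spectral radii of $\bar P$ and $G$. An operator on the zero space is given norm and radius $0$. Let $t$ be the least positive integer with $\rho^t\le1/(4q^4)$.

Let $R$ be either operator. It has norm at most $1$ and acts on a space of dimension $e\le q^2$. Apply Cayley–Hamilton to $R^t$, whose $i$-th characteristic coefficient has modulus at most $\binom ei(4q^4)^{-i}$. This gives
$$\|R^{tq^2}\|\le\|R^{te}\|\le\left(1+\frac1{4q^4}\right)^{q^2}-1\le\frac1{2q^2}.$$
By (4), both mixing and merging hold at length $tq^2$. So $T\le tq^2$, which forces $t\ge2$. Minimality of $t$ now yields
$$\ln(1/\rho)\le\frac{\ln(4q^4)}{t-1}\le\frac{2q^2\ln(4q^4)}{T}=O(q^3/T).$$

If $\rho$ is the spectral radius of $\bar P$, use Lemma 6(a) with $h=k$. Otherwise (4) gives $\varepsilon_k\ge\rho^k$, and we use Lemma 6(b). By Lemma 9, $N$ and $T$ are at most $2^{O(q)}$. In both cases the cost is at most $n2^{O(q)}\rho^{-n}$. □

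**Proof of Theorem 4.** The lower bounds follow from Theorem 1 and Lemma 9.

For the upper bounds, take $C=\{\lceil jk/m\rceil:1\le j\le m\}$, whose gaps are at most $h=\lceil k/m\rceil\le n/m$. Apply Lemma 6(a) to the automata of Sections 3.1 and 3.2. In both, $N$ and $T$ are polynomial in $n$ by Lemma 9. The eigenvalue estimates in those sections give the first two rows.

For the last row, apply Lemma 6(b) to the automaton of Section 3.3 with $q'=\min(q,\lceil\log_2n\rceil+2)$ states. The cost is
$$n\,2^{O(q')}\exp\big(O(h/2^{q'})\big)\le n^{O(1)}\exp\big(O(n/(m2^q))\big).$$
The last column follows by comparing $E_-$ and $E_+$ with $\log n$. □

**Proof of Corollary 5.** (a) Use the cube from the proof of Theorem 1. Define a reference run that replaces each batch average by its expectation over both the data and a uniform $z$. This run does not depend on $z$.

At fixed parameters, the reference noisy gradient is Gaussian, and the actual one is a mixture of Gaussians with the same covariance. By convexity, the Kullback–Leibler divergence of the former from the latter is at most the expected squared distance between the centers, divided by $2\sigma^2$. Apply Lemma 7 to each coordinate. The average of this divergence over $z$ is at most $d(\beta+1/B)/(2\sigma^2)$.

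The chain rule along the reference run and Pinsker's inequality now bound the average total variation distance between the runs by $\sqrt{td(\beta+1/B)}/(2\sigma)$. The reference run succeeds with average probability at most $2^{1-r}$.

(b) By Lemma 9, we may take $T$ to be a constant depending on $q$. Cut the middle third of the coordinates into intervals of length $4T$. Call an interval *special* if $S$ meets it in exactly its left half or exactly its right half.

Put $r=\lfloor c_qn\rfloor$ for a sufficiently small $c_q>0$. With probability $1-e^{-\Omega_q(n)}$, there are at least $r$ special intervals, and each outer third contains at least $rT$ relevant bits. This follows from Hoeffding's inequality for a uniformly random subset, since conditioning on $|S|=n/2$ multiplies probabilities by at most $n+1$.

Switching halves in the first $r$ special intervals partitions these supports into shielded cubes. Inequality (2) applies to each cube, and averaging over them completes the proof. □
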